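# The maximum entropy rate of a quantized stationary process with a given spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Magland's noise-floor formula approximates the entropy rate of a uniformly quantized Gaussian process, and has been suggested as an approximate upper bound, at fine quantization, for any signal with the same spectrum. We determine how far this extension holds. We give a variational formula for the largest entropy rate obtainable by quantizing a stationary ergodic source with a prescribed spectral density, where the source may depend on the step. Its error is exponentially small in the noise-floor rate, uniformly in the spectrum and the step. For a fixed nonzero spectrum and a step tending to zero, the maximum minus the noise-floor formula converges to a constant that depends only on the pass band. The constant is zero when there is no stop band. It has a closed form for ideal lowpass spectra, equal to 0.293 bits per sample at half band, and its supremum over all pass bands is exactly $\frac12\log_2(1+6/(\pi e))\approx0.384$ bits. If the pass band and the stop band both have positive measure, the Gaussian source stays strictly below the maximum in this limit.

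## 1 Introduction

A lossless coder is often judged against a benchmark computed from the power spectrum of the signal alone. Since measured signals need not be Gaussian, it matters how many bits a digitized signal can require when its spectrum is all that is known.

Let $\{X_t\}$ be a strictly stationary real process with mean zero and spectral density $S$. Put $Y_t=\operatorname{round}(X_t/\Delta)$ and $\bar H(Y)=\lim_n H(Y_1^n)/n$. Only $s=S/\Delta^2$ matters, so we measure amplitudes in units of $\Delta$. Functions of frequency are real and even, frequency sets are measurable and symmetric, and $\langle f\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}f$. Logarithms are natural unless values are quoted in bits.

For Gaussian $X$, Magland [1] approximates the rate $\bar H_{\rm Gauss}(s)$ by
$$A(s)=\tfrac12\big\langle\log 2\pi e\,(s+\tfrac1{12})\big\rangle ,$$
and reports errors of a few millibits in most experiments with steps up to the standard deviation. That paper also remarks that, because Gaussians maximize entropy, the computed rate is approximately an upper bound for non-Gaussian signals at fine quantization. It leaves the treatment of such signals to future work. The quantity that decides the matter is
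$$H_{\max}(s)=\sup\{\bar H(Y): X\text{ is stationary, ergodic and centered, with spectral density }s\}.$$

Our first result determines $H_{\max}$ at high rate for every spectrum. Let $T_n(q)$ be the $n\times n$ Toeplitz matrix with symbol $q$. Write $Q_J$ for a principal submatrix, with $\det Q_\emptyset=1$. For bounded $q\ge0$ set
$$W(q)=\lim_{n\to\infty}\frac1n\log\sum_{J\subset\{1,\dots,n\}}\sqrt{\det T_n(q)_J}.$$
The limit exists because the sum is submultiplicative in $n$, by Fischer's inequality. Call $q$ *admissible* if it is bounded and positive and $\log q$ is integrable, and define
$$\Psi(s)=\inf_{q\text{ admissible}}\Big\{\big\langle\pi qs-\tfrac12\log q\big\rangle+W(q)\Big\}.\tag{1}$$
Deleting $W(q)$ gives the classical high-resolution formula, and replacing it by $\frac\pi{12}\langle q\rangle$ gives $A(s)$.

**Theorem 1.** There is an absolute constant $C$ such that, for every integrable $s\ge0$,
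$$|H_{\max}(s)-\Psi(s)|\le Ce^{-A(s)/4}.$$
Moreover,
$$H_{\max}(s)\le A(s)+\log\Big(1+\Big\langle\frac1{2\pi(s+1/12)}\Big\rangle^{1/2}\Big).\tag{2}$$

The second result is the fine-quantization limit. For a symmetric matrix $0\preceq K\preceq1$ and a symbol $0\le\kappa\le1$, put
$$Z(K)=\sum_{I\subset\{1,\dots,n\}}|\det(K-\mathbf 1_{I^c})|^{1/2},\qquad z(\kappa)=\lim_{n\to\infty}\frac1n\log Z(T_n(\kappa)),$$
where $\mathbf 1_{I^c}$ is the diagonal indicator matrix. Section 3.3 shows that this limit exists. For a pass band $B$ write $\rho=\langle1_B\rangle$, $z(B)=z(1_B)$ and
$$\Gamma(B)=z(B)-\frac{1-\rho}2\log\frac{\pi e}6 .$$

**Theorem 2.** Let $\rho>0$, and suppose that $s_j\to\infty$ in measure on $B$ and $s_j\to0$ in measure on $B^c$. Then
$$H_{\max}(s_j)-A(s_j)\to\Gamma(B).$$
The Gaussian source satisfies $\limsup_j\,(\bar H_{\rm Gauss}(s_j)-A(s_j))\le0$. If $\rho<1$, this limit superior is also strictly smaller than $\Gamma(B)$.

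The hypothesis holds for any fixed nonzero $S$ as $\Delta\to0$, with $B=\{S>0\}$. It also covers strictly positive spectra whose stop-band level is $o(\Delta^2)$. When $\rho=1$ we have $\Gamma=0$, so $A$ is then an asymptotic upper bound. The third result shows by how much it can fail otherwise.

**Theorem 3.** (a) For $B=[-\pi\rho,\pi\rho]$,
$$z(B)=\frac1{2\pi}\int_0^{\pi\rho}\log\cot\frac\omega2\,d\omega .$$
At $\rho=\frac12$ this is $\mathsf G/\pi$, where $\mathsf G$ is Catalan's constant, and $\Gamma(B)\approx0.293$ bits.

(b) Over all pass bands,
$$\sup_B\Gamma(B)=\frac12\log\Big(1+\frac6{\pi e}\Big)\approx0.384\text{ bits}.$$
The supremum is approached by finite unions of intervals.

The closest earlier result is due to Geiger and Koch [2]. They showed that, among stationary processes with a given spectrum, the Gaussian has the largest information dimension rate, which is the coefficient of $\log(1/\Delta)$ in $\bar H$. Theorem 2 determines the maximum up to $o(1)$, and shows that with a stop band the optimality of the Gaussian ends at the constant term. Tamir [3] bounds the entropy rate of an integer-valued process by its own spectrum. Here only the spectrum of the input is prescribed, and the freedom left in the rounding error produces the excess. To our knowledge, neither (1) nor the limit in Theorem 2 has appeared before.

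Several tools come from elsewhere. The integral in Section 3.2 is Hadwiger's representation of the Wills functional [4], which Mourtada [5] connected with universal coding of Gaussian sequences. The number $2z(\kappa)$ is the Rényi entropy rate of order $\frac12$ of a stationary determinantal process in the sense of Lyons and Steif [6]. The rounding scheme combines triangular dither [7] with minimum-phase noise shaping [8]. The finite product behind Theorem 3(a) is the partition function of Gaudin's discrete Coulomb gas at $\beta=1$ [9], and we rederive it for completeness. In Theorem 3(b), the upper bound parallels that of Chakerian and Filliman for projections of a cube [10], and the moment calculation is a form of the asymptotic freeness studied by Tulino, Caire, Shamai and Verdú [11].

Section 2 explains the mechanism. Sections 3 and 4 prove the two halves of Theorem 1, Section 5 proves Theorems 2 and 3, and Section 6 discusses their scope.

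## 2 The maximum-entropy argument and its failure

This section is heuristic and is not used in the proofs. Write $Y=X+E$, so that a block of rounding errors lies in the cube $\mathcal C=[-\frac12,\frac12]^n$.

If $s$ vanishes off $B$, then $X_1^n$ lies close to a subspace of dimension $\rho n$. Along that subspace the cells are small compared with the signal, and the Gaussian is optimal. On the orthogonal complement, with projection $\Pi$, the output is just $\Pi E$. The formula $A$ charges for this component as though $E$ were white noise of variance $\frac1{12}$.

Nothing in the spectrum of $X$ forces $E$ to be white. A source that steers its rounding errors can spread $\Pi E$ over the whole projected cube $\Pi\mathcal C$, whose volume is $Z(\Pi)$. This suggests replacing $\frac{1-\rho}2\log\frac{\pi e}6$ by $z(B^c)$, which equals $z(B)$.

A proof has to count lattice points by volume in a set that is thin in many directions. It also has to steer the errors while emitting no power in the stop band. Noise shaping handles both problems.

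## 3 The upper bound

### 3.1 Toeplitz matrices

We use Szegő's theorem [12] in the following form: if $f\ge0$ and $f,\log f$ are integrable, then $\det T_k(f)/\det T_{k-1}(f)\to e^{\langle\log f\rangle}$.

Let $\|\cdot\|_1$ denote the trace norm. Given $n$ equally spaced frequencies $\theta$, let $C_n(f)$ be the matrix with eigenvectors $(e^{it\theta})_{t=1}^n$ and eigenvalues $f(\theta)$. Then
$$\|T_n(f)\|_1\le n\langle|f|\rangle,\qquad\|T_n(f)T_n(g)-T_n(fg)\|_1=o(n),\qquad\|C_n(f)-T_n(f)\|_1=o(n).\tag{3}$$
The second relation holds for bounded $f,g$ and the third for step functions. The first follows by splitting $f$ into positive and negative parts. In the other two, the difference has bounded rank and norm for trigonometric polynomials, and the general case follows by Fejér approximation.

### 3.2 A Gaussian integral around the cube

For $Q\succ0$ write $|x|_Q^2=x^{\mathsf T}Qx$. For $b\ge0$,
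$$\int_{\mathbb R^n}\exp\Big(-\pi\min_{e\in b\mathcal C}|x-e|_Q^2\Big)dx=(\det Q)^{-1/2}\sum_Jb^{|J|}\sqrt{\det Q_J}.\tag{4}$$
To see this, add the edges of $b\mathcal C$ one at a time to a convex body $\mathcal K$. This gives $\operatorname{vol}(\mathcal K+b\mathcal C)=\sum_Jb^{|J|}\operatorname{vol}(\mathcal K|J^c)$, where $\mathcal K|J^c$ is the projection on the coordinates in $J^c$. Now integrate over the level sets of $e^{-\pi|x|_Q^2}$. The coefficient of $b^{|J|}$ contributed by $J$ is $\int\max_{x_J}e^{-\pi|x|_Q^2}\,dx_{J^c}$, which equals $(\det Q/\det Q_J)^{-1/2}$ by the Schur complement formula.

For admissible $q$ put $\Phi(q)=W(q)-\frac12\langle\log q\rangle$. This is the exponential growth rate of (4) with $b=1$ and $Q=T_n(q)$. Hence $\Phi$ is nonnegative and nonincreasing in $q$, and
$$\Psi(s)=\inf_q\{\pi\langle qs\rangle+\Phi(q)\}.$$
The infimum may be restricted to those $q$ with
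$$2\pi\langle qs\rangle\le1.\tag{5}$$
Indeed, if (5) fails, dividing $q$ by $2\pi\langle qs\rangle$ decreases the first term in (1) and does not increase $W$.

### 3.3 The determinantal form and its continuity

For $0\preceq K\preceq1$, the determinantal random set $\mathcal I$ with kernel $K$ is defined by $P(J\subset\mathcal I)=\det K_J$. Its point probabilities are $p_K(I)=|\det(K-\mathbf 1_{I^c})|$. Thus $Z(K)=\sum_I\sqrt{p_K(I)}$, and $Z(K)=Z(1-K)$.

Independently add each absent point with probability $\alpha$ and delete each present point with probability $\alpha'$. Expanding the inclusion probabilities shows that the new set has kernel $\alpha+(1-\alpha-\alpha')K$. Subadditivity of the square root gives
$$Z\big(\alpha+(1-\alpha-\alpha')K\big)\le\big(1+\sqrt{\max(\alpha,\alpha')}\big)^nZ(K).\tag{6}$$
When $\alpha=\alpha'$ the transition matrix is doubly stochastic, so by concavity the left side is at least $Z(K)$.

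Next, $K-\mathbf 1_{I^c}=(K-\frac12)+\frac12\operatorname{diag}(\pm1)$. Therefore
$$\eta\preceq K\preceq1-\eta\quad\Longrightarrow\quad\|(K-\mathbf 1_{I^c})^{-1}\|\le1/\eta.\tag{7}$$

Suppose that $\|K-K'\|_1\le\delta n$ with $0<\delta\le1$, and perturb both kernels using $\alpha=\alpha'=\eta=\delta^{2/3}/2$. Differentiate the log determinant along the segment joining the perturbed kernels. By (7), their log probabilities differ by at most $\delta n/\eta$. Together with (6) and the remark after it, this gives
$$|\log Z(K)-\log Z(K')|\le n\sqrt\eta+\frac{n\delta}{2\eta}\le2n\delta^{1/3}.\tag{8}$$

If $K=Q(1+Q)^{-1}$, then $p_K(I)=\det Q_I/\det(1+Q)$. For $Q=T_n(q)$ with $q\ge0$ bounded, (3) gives $\|K-T_n(q/(1+q))\|_1=o(n)$. By (8), the limit $z(q/(1+q))$ exists and
$$W(q)=\tfrac12\langle\log(1+q)\rangle+z\Big(\frac q{1+q}\Big).$$
Approximating any $\kappa$ by $(1-\epsilon)\kappa$ shows that $z(\kappa)$ always exists, with
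$$z(\kappa)=z(1-\kappa),\qquad|z(\kappa)-z(\kappa')|\le2\langle|\kappa-\kappa'|\rangle^{1/3}.\tag{9}$$
In particular, $W$ is continuous under bounded convergence in measure, and
$$\Phi(q)=\tfrac12\langle\log(1+1/q)\rangle+z\Big(\frac1{1+q}\Big).\tag{10}$$
Finally, (6) with $\alpha=0$ and $\alpha'=1/(1+\lambda)$ gives, for $\lambda>0$,
$$W(\lambda1_{B^c})\le z(B)+\frac{1-\rho}2\log\lambda+\frac2{\sqrt\lambda}.\tag{11}$$

### 3.4 The shaped dither identity

Let $Y=V+E$ be integer-valued, where $(V,E)$ is stationary, $|E_t|\le b/2$, and $V$ is centered with spectral density $s_V$. No independence is assumed. We claim that for every admissible $q$,
$$\bar H(Y)\le\big\langle\pi qs_V-\tfrac12\log q\big\rangle+W(b^2q)+\frac\pi{12}e^{\langle\log q\rangle}.\tag{12}$$

Put $Q=T_n(q)$. Gram–Schmidt gives a triangular matrix $L$ with unit diagonal such that $L^{\mathsf T}QL=\operatorname{diag}(d_k)$, where $d_k=\det T_k(q)/\det T_{k-1}(q)$. Solving for one coordinate at a time shows that the integer translates of $L\mathcal C$ tile $\mathbb R^n$. So if $U$ is uniform on $\mathcal C$ and independent of $(V,E)$, then
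$$H(Y_1^n)=h(Y_1^n+LU),$$
where $h$ is differential entropy.

Bound the right side by its cross entropy with the density proportional to the integrand of (4), and take $e=E_1^n$ in the minimum. This yields
$$H(Y_1^n)\le-\tfrac12\log\det Q+\log\sum_Jb^{|J|}\sqrt{\det Q_J}+\pi\operatorname{tr}\big(QT_n(s_V)\big)+\frac\pi{12}\sum_{k=1}^nd_k .$$
Divide by $n$. The theorems of Szegő and Fejér give (12).

Now take $V=X$ and $b=1$. With $q=1/(2\pi(s+\frac1{12}))$, the first term of (12) is $A(s)-\frac\pi{12}\langle q\rangle$. Hadamard's inequality gives $W(q)\le\log(1+\langle q\rangle^{1/2})$, and Jensen's gives $e^{\langle\log q\rangle}\le\langle q\rangle$. This proves (2).

For the comparison with $\Psi$, let $q$ satisfy (5), and put $q'=\min(q,M)$ with $M=e^{3A(s)/2}\ge1$. By (9) and (10), $\Phi(q')\le\Phi(q)+\frac1{2M}+2M^{-1/3}$. By Jensen's inequality,
$$e^{\langle\log q'\rangle}\le\big\langle2\pi q'(s+\tfrac1{12})\big\rangle e^{1-2A(s)}\le(1+\pi M/6)\,e^{1-2A(s)}.$$
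Applying (12) to $q'$ and taking the infimum over $q$, we obtain
$$H_{\max}(s)\le\Psi(s)+O(e^{-A(s)/2}).$$
Ergodicity was not used in this section.

## 4 Sources that approach the bound

### 4.1 From blocks to processes

Given a random block of length $m$, concatenate independent copies and shift by an independent uniform phase. We call the result its *block process*. It is stationary and ergodic. By concavity of entropy, its entropy rate is at least $1/m$ times the entropy of the block. The same holds for differential entropy when the block has finite entropy and second moments.

A centered block with covariance $\Sigma$ gives the spectral density
$$\frac1m\sum_{a,a'}\Sigma_{aa'}e^{i(a-a')\omega}.\tag{13}$$
The average of (13) against $q$ is $\operatorname{tr}(T_m(q)\Sigma)/m$.

### 4.2 The continuous problem

We first find a stationary pair $(V,E)$ with $|E_t|\le\frac12$, such that $V$ is centered with spectral density $s$ and
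$$h(V_1^m+E_1^m)\ge m\Psi(s)\qquad\text{for all }m.\tag{14}$$

Let $\mathcal P$ be the convex set of stationary laws of $(V,E)$ that are invariant under an overall change of sign and satisfy $|E_t|\le\frac12$, $\mathbb EV_0^2<\infty$ and $\bar h>-\infty$. Here $\bar h=\inf_mh(V_1^m+E_1^m)/m$. It is concave in the law, and by subadditivity the infimum is a limit. Write $\mu_V$ for the spectral measure of $V$, with total mass $\mathbb EV_0^2$.

For a positive trigonometric polynomial $q$,
$$\sup_{\mathcal P}\Big(\bar h-\pi\int q\,d\mu_V\Big)\ge\Phi(q).\tag{15}$$
Indeed, draw a vector from the density proportional to the integrand of (4), with $Q=T_n(q)$ and $b=1$. Let $E$ be its nearest point in $\mathcal C$ for the norm $|\cdot|_Q$, and let $V$ be the remainder. Then $h(V+E)-\pi\mathbb E|V|_Q^2$ is the logarithm of (4). Passing to the block process and letting $n\to\infty$ gives (15).

Fix $k$, and let $h_k$ be the supremum of $\bar h$ over $\mathcal P$ subject to
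$$\operatorname{Cov}(V_1^k)\preceq T_k(s+1/k).$$
This supremum is finite, and the constraint holds strictly for $V=0$ with $E$ i.i.d. uniform. Lagrange duality under Slater's condition [13, §8.3] therefore gives a matrix $\Lambda\succeq0$ with
$$h_k=\sup_{\mathcal P}\Big\{\bar h-\pi\operatorname{tr}\Lambda\big(\operatorname{Cov}(V_1^k)-T_k(s+1/k)\big)\Big\}.$$
Put $q(\omega)=\sum\Lambda_{aa'}e^{i(a-a')\omega}\ge0$, so that $\operatorname{tr}\Lambda\operatorname{Cov}(V_1^k)=\int q\,d\mu_V$. Applying (15) to $q+\epsilon$,
$$h_k\ge\pi\langle qs\rangle+\Phi(q+\epsilon)\ge\Psi(s)-\pi\epsilon\langle s\rangle .$$
Hence $h_k\ge\Psi(s)$.

For each $k$ choose a feasible law with $\bar h\ge\Psi(s)-1/k$. The second moments are bounded, so a subsequence converges weakly. Block entropy is upper semicontinuous along it: up to a constant, it is a first absolute moment, which converges, minus the relative entropy with respect to a product Laplace law, which is lower semicontinuous. Thus the limit satisfies (14).

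By Fatou's lemma the limit has $\operatorname{Cov}(V_1^m)\preceq T_m(s)$ for all $m$, so $V$ has a spectral density $s_V\le s$. Adding to $V$ an independent Gaussian process with density $s-s_V$ preserves (14) and completes the construction.

### 4.3 Noise-shaped rounding

Set
$$c=e^{-\frac12\langle\log(1+12s)\rangle}=\sqrt{\pi e/6}\;e^{-A(s)}\le1,\qquad b=1-\tfrac12c^{1/3}.$$
Replace $(V,E)$ by $(bV+\sqrt{1-b^2}\,G,\;bE)$, where $G$ is an independent Gaussian process with density $s$. Then $V$ still has density $s$, and $|E_t|\le b/2$. The vector $\Xi=V_1^m+E_1^m$ satisfies $h(\Xi)\ge m(\Psi(s)+\log b)$.

Let $\ell=\sum_{k\ge0}\ell_ke^{ik\omega}$ be the minimum-phase factor with $|\ell|^2=c\sqrt{1+12s}$. The choice of $c$ makes $\ell_0=1$. Let $L=(\ell_{a-a'})$ be the corresponding $m\times m$ lower triangular matrix.

Let $\beta$ be the density of a sum of three independent uniform variables on $[-\frac12,\frac12]$. Its Fourier transform has triple zeros at the nonzero multiples of $2\pi$. Poisson summation therefore gives, for every real $x$,
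$$\sum_{y\in\mathbb Z}(y-x)^r\beta(y-x)=1,\ 0,\ \tfrac14\qquad\text{for }r=0,1,2.$$
Given $(V,E)$, choose integers $Y_1,\dots,Y_m$ in turn. At step $a$, put $x_a=\Xi_a+\sum_{a'<a}L_{aa'}U_{a'}$, take $Y_a=y$ with probability $\beta(y-x_a)$, and set $U_a=Y_a-x_a$. Then $Y=\Xi+LU$. Conditionally on $(V,E)$, the $U_a$ are martingale differences of variance $\frac14$. Consequently
$$X'=Y-E_1^m=V_1^m+LU$$
is centered with covariance $T_m(s)+\frac14LL^{\mathsf T}$.

This rounding loses no entropy. The conditional probability of $y$ given $\Xi=x$ is $\prod_a\beta\big((L^{-1}(y-x))_a\big)$. It sums to one in $y$, and it integrates to one in $x$ because $\det L=1$. Jensen's inequality for $-u\log u$ then gives $H(Y)\ge h(\Xi)$.

### 4.4 Restoring the spectrum

Pass to the block process of $(X',Y)$, keeping the same names. Then $\bar H(Y)\ge\Psi(s)+\log b$. By (13), $X'$ has the strictly positive spectral density
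$$s^{(m)}=F_m*s+\frac1{4m}\sum_{d=1}^m\Big|\sum_{k<d}\ell_ke^{ik\omega}\Big|^2,$$
where $F_m*s$ is the Fejér mean. Thus $s^{(m)}\to s+u$ in $L^1$, with $u=|\ell|^2/4$.

Let $X$ be $X'$ filtered by the multiplier $\sqrt{s/s^{(m)}}$. It is centered, it has spectral density exactly $s$, and it is ergodic because it is a factor of an ergodic process. As $m\to\infty$,
$$\mathbb E(X_0-X_0')^2=\big\langle(\sqrt{s^{(m)}}-\sqrt s)^2\big\rangle\to\big\langle(\sqrt{s+u}-\sqrt s)^2\big\rangle .$$
Where $s\le1$, the last integrand is at most $u\le c\sqrt{13}/4$. Elsewhere it is at most $u^2/(4s)\le13c^2/64$. We may therefore fix $m$ so that $\mathbb E(X_0-X'_0)^2\le c$.

Put $N_t=\operatorname{round}(X_t)-Y_t$. If $N_t\ne0$, then
$$|X_t-X_t'|\ge|N_t|-\tfrac{1+b}2\ge\tfrac{1-b}2|N_t|.$$
Hence $\mathbb E|N_0|\le\mathbb EN_0^2\le16c^{1/3}$. Comparison with the law proportional to $(c^{1/3}/2)^{|k|}$ on $\mathbb Z$ gives
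$$H(N_0)\le2c^{1/3}+16c^{1/3}\log(2c^{-1/3})=O(c^{1/4}).$$
It follows that
$$\bar H(\operatorname{round}X)\ge\bar H(Y)-H(N_0)\ge\Psi(s)-O(e^{-A(s)/4}),$$
with an absolute implied constant. This completes the proof of Theorem 1. ∎

## 5 The fine-quantization limit

### 5.1 The limiting excess

Under the hypothesis of Theorem 2, $A(s_j)\to\infty$. By Theorem 1 it suffices to find the limit of $\Psi(s_j)-A(s_j)$.

Let $g$ be continuous and positive, and put $q_j=g/(1+2\pi gs_j)$. Then $q_j\to g1_{B^c}$ boundedly in measure. The functions $\pi q_js_j-\frac12\log\big(2\pi e\,q_j(s_j+\frac1{12})\big)$ are uniformly bounded. They tend in measure to $0$ on $B$ and to $-\frac12\log(\pi eg/6)$ on $B^c$. Hence, for $b\ge0$,
$$\big\langle\pi q_js_j-\tfrac12\log q_j\big\rangle+W(b^2q_j)-A(s_j)\to W(b^2g1_{B^c})-\tfrac12\Big\langle1_{B^c}\log\frac{\pi eg}6\Big\rangle.\tag{16}$$
Take $b=1$ and $g$ constant, use (11), and let $g\to\infty$. This gives $\limsup(\Psi(s_j)-A(s_j))\le\Gamma(B)$.

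For the converse, choose instead $q_j$ satisfying (5) for $s_j$ and attaining the infimum to within $1/j$. Then $q_j\to0$ in measure on $B$. Let $B_j=\{s_j>1\}$, and raise $q_j$ to a large constant off $B_j$, which does not increase $\Phi$. Letting the constant tend to infinity in (10), we obtain
$$\Phi(q_j)\ge-\tfrac12\langle1_{B_j}\log q_j\rangle+z\big(1_{B_j}/(1+q_j)\big).$$
The last term tends to $z(B)$ by (9). Since $\pi qs-\frac12\log q\ge\frac12\log(2\pi es)$ pointwise,
$$\Psi(s_j)\ge\tfrac12\langle1_{B_j}\log2\pi es_j\rangle+z(B)-o(1).$$
Bounded convergence gives $A(s_j)-\frac12\langle1_{B_j}\log2\pi es_j\rangle\to\frac{1-\rho}2\log\frac{\pi e}6$. The first assertion of Theorem 2 follows.

### 5.2 The Gaussian source

Let $X$ be Gaussian with density $s_j$, and put $E=Y-X$. For every nonzero, finitely supported integer sequence $k$,
$$\mathbb E\,e^{2\pi i\sum k_tE_t}=\exp\Big(-2\pi^2\Big\langle s_j\Big|\sum k_te^{it\omega}\Big|^2\Big\rangle\Big)\to0 .$$
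So the finite-dimensional laws of $E$ converge to those of i.i.d. uniform variables.

Let $R_t$ be a fixed bounded, odd, almost everywhere continuous function of a finite window of $E$ around $t$, such that $|E_t-R_t|\le b/2$. It is a centered functional of a Gaussian process with absolutely continuous spectrum, so the Wiener chaos expansion shows that it has a spectral density $r_j$. Its covariances converge. Hence $r_j$ converges, against continuous functions, to the trigonometric polynomial $r$ obtained from i.i.d. uniform errors.

Apply (12) with $V=X+R$ and the $q_j$ of (16). Since $s_V\le(\sqrt{s_j}+\sqrt{r_j})^2$,
$$\langle q_js_V\rangle\le\langle q_js_j\rangle+2\langle q_j^2s_j\rangle^{1/2}\langle r_j\rangle^{1/2}+\langle gr_j\rangle=\langle q_js_j\rangle+\langle gr\rangle+o(1).$$
Also $e^{\langle\log q_j\rangle}\to0$. Use (16), let $g$ run through the Fejér means of $\theta1_{B^c}+\theta'1_B$, and then let $\theta'\downarrow0$. For every $\theta>0$ we get
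$$\limsup_j\big(\bar H_{\rm Gauss}(s_j)-A(s_j)\big)\le W(b^2\theta1_{B^c})-\frac{1-\rho}2\log\frac{\pi e\theta}6+\pi\theta\langle r1_{B^c}\rangle.\tag{17}$$
For $R=E$, $b=0$ and $\theta=6/\pi$, we have $r=\frac1{12}$ and the right side is zero. This is the second assertion of Theorem 2.

For the third, let $\rho<1$. We move the errors into a smaller cube using almost no stop-band power. Fix $0<\alpha\le\frac14$. Choose a Fejér mean $p=\sum p_ke^{ik\omega}$ of $1_B$ with $\langle p^21_{B^c}\rangle\le\alpha/4$. It satisfies $p_0=\rho$ and $\sum p_k^2\le1$. Define
$$\psi_t=\operatorname{sgn}(E_t)\,1\{|E_t|>\tfrac12-\alpha\},\qquad\zeta_t=\sum_{k\ne0}p_k\psi_{t-k},\qquad b=1-2\alpha\rho .$$
Clip $E_t-\alpha(\rho\psi_t+\zeta_t)$ to $[-b/2,b/2]$, and let $x_t$ be the signed amount removed. Then $R=\alpha\,p*\psi+x$ has the required properties.

Since $|E_t-\alpha\rho\psi_t|\le b/2$, we have $|x_t|\le\alpha|\zeta_t|$. Moreover, $x_t=0$ unless $|E_t|>\frac12-\alpha(1+|\zeta_t|)$. For i.i.d. uniform errors, $\zeta_t$ is independent of $E_t$, with $\mathbb E\zeta_t^2\le2\alpha$ and $\mathbb E\zeta_t^4\le2\alpha+12\alpha^2\le5\alpha$. Therefore
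$$\mathbb Ex_t^2\le2\alpha^3\,\mathbb E(\zeta_t^2+|\zeta_t|^3)\le12\alpha^4,\qquad\langle r1_{B^c}\rangle\le4\alpha^3\langle p^21_{B^c}\rangle+24\alpha^4\le25\alpha^4 .$$
Take $\theta=\alpha^{-8/3}$. By (11), the right side of (17) is at most
$$\Gamma(B)-2\rho(1-\rho)\alpha+(4+25\pi)\alpha^{4/3}.$$
This is smaller than $\Gamma(B)$ for small $\alpha$, which proves Theorem 2. ∎

### 5.3 The ideal lowpass spectrum

Let $B=[-\pi\rho,\pi\rho]$ with $\rho<1$; the case $\rho=1$ follows by continuity. Form $\Pi=C_n(1_B)$ on the odd multiples of $\pi/n$. This is the real orthogonal projection onto the frequencies $\pm\theta_j$, where $\theta_j=(2j-1)\pi/n$ for $1\le j\le k$, and $k/n\to\rho/2$. By (3) and (8), $z(B)=\lim n^{-1}\log Z(\Pi)$.

Write $\Pi=MM^{\mathsf T}$, where $M$ has $2k$ real orthonormal columns. Then $Z(\Pi)=\sum_{|I|=2k}|\det M^I|$, where $M^I$ consists of the rows in $I$. By Vandermonde's formula, $\det M^I$ is a constant independent of $I$ times
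$$\prod_{t<t',\ t,t'\in I}\sin\frac{\pi(t'-t)}n>0.$$
Thus all these minors have the same sign. The minor summation formula [14] states that, for a matrix with an even number of columns,
$$\sum_I\det M^I=\operatorname{Pf}(M^{\mathsf T}\Omega M),\qquad\Omega_{tt'}=\operatorname{sgn}(t'-t).$$
If $e^{in\theta}=-1$, then $(e^{it\theta})_t$ is an eigenvector of $\Omega$ with eigenvalue $\sum_{d=1}^{n-1}e^{id\theta}=i\cot(\theta/2)$. The square of a Pfaffian is the determinant, so
$$Z(\Pi)=\prod_{j=1}^k\cot\frac{\theta_j}2 .$$
The function $\log\cot(\omega/2)$ is monotone and integrable, so its Riemann sums converge. This proves Theorem 3(a), the value at $\rho=\frac12$ coming from $\int_0^{\pi/4}\log\cot u\,du=\mathsf G$.

In the original units, if $S$ vanishes off $B$ and $\log S$ is integrable on $B$, then as $\Delta\to0$
$$\boxed{\;H_{\max}=\frac1{4\pi}\int_{-\pi\rho}^{\pi\rho}\log\frac{2\pi e\,S(\omega)\,|\cot(\omega/2)|}{\Delta^2}\,d\omega+o(1).\;}$$
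The ideal version of the lowpass example in [1], a 6 kHz cutoff at 30 kHz sampling, has $\rho=0.4$. There the maximum exceeds $A$ by about $0.256$ bits per sample in the limit.

### 5.4 The worst pass band

Let $h_2(\rho)=-\rho\log\rho-(1-\rho)\log(1-\rho)$. For $u>0$, the Cauchy–Schwarz inequality gives
$$Z(K)^2\le\sum_Iu^{-|I|}\sum_Iu^{|I|}p_K(I)=(1+1/u)^n\det\big(1+(u-1)K\big).$$
Take $K=T_n(1_B)$ and $u=(1-\rho)/\rho$. Szegő's theorem yields
$$z(B)\le\tfrac12h_2(\rho),\tag{18}$$
which also holds trivially for $\rho\in\{0,1\}$. The maximum over $\rho$ of $\frac12h_2(\rho)-\frac{1-\rho}2\log\frac{\pi e}6$ is $\frac12\log(1+\frac6{\pi e})$, attained at $\rho=\pi e/(\pi e+6)$. It remains to show that (18) can be approached.

Fix $\rho\in(0,1)$ and divide $[0,\pi]$ into $N$ equal intervals. Form $B_N$ by including each interval, together with its mirror image, independently with probability $\rho$. For an odd prime $n\ge N$, let $\Pi=C_n(1_{B_N})$ on the frequencies $2\pi j/n$, and put $K_t=\rho+t(\Pi-\rho)$.

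Independently of $B_N$, let $I$ contain each index independently with probability $\rho$, and put $D=\rho-\mathbf 1_{I^c}$. Writing $Z(K_t)$ as an expectation over $I$ and applying Jensen's inequality, we get for $0\le t<1$
$$\frac1n\mathbb E\log Z(K_t)\ge h_2(\rho)+\tfrac12F(t),\qquad F(t)=\frac1n\mathbb E\log\big|\det\big(D+t(\Pi-\rho)\big)\big|.\tag{19}$$
Here $F(0)=-h_2(\rho)$. We show that $F$ is nearly constant.

Fix $t_0<1$ and put $\eta=(1-t_0)\min(\rho,1-\rho)$. By (7), the derivative
$$F'(t)=\frac1n\mathbb E\operatorname{tr}\big[(D+t(\Pi-\rho))^{-1}(\Pi-\rho)\big]$$
extends analytically to the complex $\eta/2$-neighborhood of $[0,t_0]$, where it is bounded by $2/\eta$. Up to sign, its Taylor coefficients at zero are
$$m_k=\frac1n\mathbb E\operatorname{tr}\big(D^{-1}(\Pi-\rho)\big)^k,\qquad k\ge1.$$

The diagonal entries $\xi_x$ of $D^{-1}$ are i.i.d. and centered. Let $c_r$ be their cumulants, and put $\hat\xi(j)=n^{-1}\sum_x\xi_xe^{2\pi ijx/n}$ and $a_j=1_{B_N}(2\pi j/n)-\rho$. In the Fourier basis the trace is
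$$\sum_{j\in\mathbb Z_n^k}\prod_{l=1}^ka_{j_l}\,\hat\xi(j_l-j_{l-1}),\qquad j_0=j_k.$$
The joint cumulant of $\hat\xi(u_1),\dots,\hat\xi(u_r)$ is $c_rn^{1-r}1\{\sum u_l=0\}$.

For a partition $\sigma$ of $\{1,\dots,k\}$, let $\mathcal V_\sigma\subset\mathbb Z_n^k$ be the subspace on which $\sum_{l\in J}(j_l-j_{l-1})=0$ for each block $J$. These equations form the oriented incidence matrix of a connected graph on $|\sigma|$ vertices, so $\dim\mathcal V_\sigma=k-|\sigma|+1$. The moment–cumulant formula therefore gives
$$m_k=\sum_\sigma\Big(\prod_{J\in\sigma}c_{|J|}\Big)\frac1{|\mathcal V_\sigma|}\sum_{j\in\mathcal V_\sigma}\mathbb E\prod_la_{j_l}.$$

Since $c_1=0$, only partitions without singletons contribute, and for these $\dim\mathcal V_\sigma>k/2$. If every coordinate agreed up to sign with another throughout $\mathcal V_\sigma$, the dimension would be at most $k/2$. So there is an $l$ for which each form $j_l\pm j_{l'}$, $l'\ne l$, is nonzero on $\mathcal V_\sigma$. Each is then uniform on $\mathbb Z_n$ when $j$ is uniform on $\mathcal V_\sigma$.

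It follows that $j_l$ shares its mirrored pair of intervals with another coordinate for at most a fraction $4k/N$ of the points $j$. At every other point, $a_{j_l}$ is centered and independent of the remaining factors. Hence $m_k=O_{k,\rho}(1/N)$.

By Montel's theorem, $F'\to0$ uniformly on $[0,t_0]$ as $N\to\infty$, uniformly over the primes $n\ge N$. Since $\|K_{t_0}-\Pi\|_1\le(1-t_0)n$, (8) and (19) give
$$\frac1n\mathbb E\log Z(\Pi)\ge\tfrac12h_2(\rho)-2(1-t_0)^{1/3}-o_N(1).$$
Let $n\to\infty$ using (3) and (8), then $N\to\infty$, and finally $t_0\to1$. We obtain $\liminf_N\mathbb E\,z(B_N)\ge\frac12h_2(\rho)$. As $\mathbb E\langle1_{B_N}\rangle=\rho$, it follows that
$$\liminf_N\mathbb E\,\Gamma(B_N)\ge\tfrac12h_2(\rho)-\frac{1-\rho}2\log\frac{\pi e}6 .$$
Choosing $\rho=\pi e/(\pi e+6)$ proves Theorem 3(b). ∎

## 6 Discussion

In the fine-quantization limit, the noise-floor formula bounds every source with the given spectrum exactly when $\Gamma(B)\le0$. This includes spectra without a stop band, and by (18) it includes sufficiently narrow pass bands. The least constant that can be added to make it an asymptotic bound for every fixed spectrum is $\frac12\log_2(1+6/(\pi e))$ bits. At a finite step, (2) gives a rigorous bound at the cost of one more spectral integral.

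The upper bound also supplies a code. Assign to each integer vector $y$ the mass of $y+L\mathcal C$ under the density used in Section 3.4. By Jensen's inequality, the expected code length per sample obeys the bound (12). A single code, depending only on $s$, therefore achieves $\Psi(s)+O(e^{-A(s)/2})$ for all these sources. By Theorem 1, no code can guarantee less than $\Psi(s)-Ce^{-A(s)/4}$.

The results have three limitations. The sources of Section 4 are adapted to the quantizer, so we make no claim that one fixed source has the same excess at all small steps. Theorem 1 identifies the maximum only when $A$ is large, and its error term has not been optimized. Finally, we have evaluated $z(B)$ in closed form only for lowpass bands and, through (9), their complements. We do not know whether these minimize $z$ among pass bands of a given measure.

## References

1. J. Magland, Computing the entropy rate of a quantized stationary Gaussian process, arXiv:2609.18784 (2026).
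2. B. C. Geiger and T. Koch, On the information dimension of stochastic processes, *IEEE Trans. Inf. Theory* 65 (2019); arXiv:1702.00645.
3. R. Tamir, Entropy rate bounds via second-order statistics, arXiv:2203.05237 (2022).
4. H. Hadwiger, Das Wills'sche Funktional, *Monatsh. Math.* 79 (1975).
5. J. Mourtada, Universal coding, intrinsic volumes, and metric complexity, arXiv:2303.07279 (2023).
6. R. Lyons and J. E. Steif, Stationary determinantal processes: phase multiplicity, Bernoullicity, entropy, and domination, *Duke Math. J.* 120 (2003).
7. R. M. Gray and T. G. Stockham, Dithered quantizers, *IEEE Trans. Inf. Theory* 39 (1993).
8. M. A. Gerzon and P. G. Craven, Optimal noise shaping and dither of digital signals, 87th Audio Engineering Society Convention (1989).
9. M. Gaudin, Gaz coulombien discret à une dimension, *J. Physique* 34 (1973).
10. G. D. Chakerian and P. Filliman, The measures of the projections of a cube, *Studia Sci. Math. Hungar.* 21 (1986).
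11. A. M. Tulino, G. Caire, S. Shamai and S. Verdú, Capacity of channels with frequency-selective and time-selective fading, *IEEE Trans. Inf. Theory* 56 (2010).
12. U. Grenander and G. Szegő, *Toeplitz Forms and Their Applications*, University of California Press (1958).
13. D. G. Luenberger, *Optimization by Vector Space Methods*, Wiley (1969).
14. S. Okada, On the generating functions for certain classes of plane partitions, *J. Combin. Theory Ser. A* 51 (1989).
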